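# What survives selection: generic identification of latent graphs, mediators and mechanisms from boundary likelihood ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what one intervention per latent variable can identify when every environment is observed through the same unknown selection function. We use the compact-cube model of CausalSmith [2026], with nonparametric mechanisms, nonlinear mixing and unknown targets. The selection function is any bounded positive function of the observation. It reweights the laws of the likelihood ratios, but only rescales the ratios themselves, and their values on the boundary of the cube remain informative. For generic mechanisms, even with soft interventions, the latent DAG is the unique sparsest graph compatible with the data. The latent variables are then determined up to the surrounded-node ambiguity, which is optimal for soft interventions. For perfect interventions we describe the equivalence class and obtain an exact graphical criterion. Generically, a variable is identified if and only if it is a root or the middle node of an induced directed path $j\to i\to k$. Its causal mechanism in the unselected population is identified if and only if it is such a middle node. The criterion also says exactly which nodes need a second intervention.

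## 1 Introduction

Interventional data are often filtered. In a perturbation screen, only cells that pass quality control are profiled, and passing depends on the state that the perturbation produced [Luo et al., 2026]. Causal representation learning aims to recover latent causal variables from such data [Schölkopf et al., 2021], but its identifiability theorems are stated for unfiltered samples. When the variables are latent, it is hard to defend any assumption about which of them drive the filter.

CausalSmith [2026] showed that one perfect intervention per variable generically identifies a latent model on the cube $[0,1]^n$. That argument uses the likelihood ratios $R_i$ through their laws. Changes in the law of $R_i$ reveal ancestors, and conditional ranks of $R_i$ reveal coordinates. Suppose now that an observation $x$ is retained with probability proportional to an unknown $w(x)$. Each ratio is multiplied by a constant, but its law is no longer trustworthy. Arbitrarily weak selection already makes the ratio-discrepancy graph cyclic (Remark 1). We therefore ask: *what do the ratios determine as functions, once their laws are discarded?*

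On $\mathbb R^n$ they may determine nothing (Proposition 1). On the cube they determine a great deal, for three reasons.

First, a diffeomorphism must preserve the edge directions at a vertex. The derivatives of the ratios in these directions display the DAG and the targets.

Second, restricting $\log R_k$ to the faces $v_k=0$ and $v_k=1$ gives two functions of the parents of $k$ alone. We show that these two functions generically determine the whole parent vector, however many parents there are. Hence each variable is determined, throughout the cube, up to its *surrounding parents*: those parents that are also parents of all its children (Theorem 3).

Third, for a perfect intervention, the normalization of the mechanism gives an integral equation. A parent that is not surrounding acts as an instrument for this equation. Such a parent exists exactly when the node is an *unshielded mediator*, the middle node of a path $j\to i\to k$ with no edge $j\to k$. At every other node we construct alternative solutions.

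The result for generic mechanisms, perfect interventions and arbitrary selection is as follows (Theorem 5). Competing models may be taken to be either generic or of minimal edge count.

| Node | Latent variable | Mechanism before selection |
|---|---|---|
| Root | identified | not identified |
| Unshielded mediator | identified | identified |
| Any other node | identified only up to its parents | not identified |

For a chain $1\to\cdots\to n$, the data determine $V_1,\dots,V_{n-1}$ and the mechanisms $p_2,\dots,p_{n-1}$. They determine the selection function, an arbitrary function of $n$ variables, up to a factor $t_1(v_1)\,t_n(v_{n-1},v_n)$. The ratios need not be monotone.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the separation conditions and shows that they are generic. Section 5 recovers the graph and the coordinates, Section 6 treats mechanisms and selection, and Section 7 discusses limits. Proofs are in the appendices.

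## 2 Related work

With nonparametric mixing, von Kügelgen et al. [2023] identify two latent variables from one perfect intervention per node under a genericity condition, and any number from two per node. Varıcı et al. [2024] remove the need to know how those interventions are paired. Wendong et al. [2023] use one per node when the graph is known. The closest work is CausalSmith [2026], from which we take the model and the triangular ratio coordinates.

None of these papers treats selection. However, the two-intervention results rest on the fact that the ratio of two perfect interventions on a node depends on that node alone. This fact survives selection, so $2n$ interventions is the natural benchmark. We recover the graph from $n$ interventions. Corollary 2 reuses the same fact to find the exact number of repeats needed for the variables, which is one for a chain.

For soft interventions, surrounding parents were introduced by Varıcı et al. [2023], who assume linear mixing. Jin and Syrgkanis [2024] show that the resulting ambiguity is intrinsic, and they attain it nonparametrically from known groups of interventions on each node. In their linear model, $\Theta(n^2)$ single-node interventions are needed in the worst case. Ng et al. [2025] attain it for Gaussian-noise latent models from general environments, whose number grows with the edges and triangles of the moral graph. Theorem 3 attains it from $n$ soft interventions with nonparametric mechanisms and mixing. To our knowledge this is new even without selection. It uses the compact cube, so the model classes are not nested.

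Support geometry is used by Ahuja et al. [2023] under polynomial mixing. Barin-Pacela et al. [2024] exploit the fact that diffeomorphisms preserve axis-aligned discontinuities of a density, and our vertex argument is in that spirit. Boundary geometry alone says nothing about interior coordinates. Here the triangular structure of the ratios carries boundary information inward.

For observed causal variables, selection in interventional discovery is studied by Dai et al. [2025], Luo et al. [2026] and Hou et al. [2026]. Our selection is post-treatment in the sense of Luo et al. The invariance of ratios up to scale is the classical invariance of odds ratios [Didelez et al., 2010, Bareinboim and Pearl, 2012]. Completeness comes from nonparametric instrumental variables [Newey and Powell, 2003] and was applied to endogenous selection by D'Haultfœuille [2010]. Andrews [2017] shows that it is generic in a related sense. We prove the version we need.

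## 3 Setup and selected ratio observables

Write $I=[0,1]$. For a DAG $G$ on $[n]$, let $\mathrm{pa}(i)$ and $\mathrm{ch}(i)$ be the parents and children of $i$, and let $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$. A function of some coordinates is also regarded as a function on $I^n$.

In every model, we name each node after the environment that targets it. Targets are unknown, and recovering the labelled graph includes aligning them with nodes. For notation only, we number the environments so that $1,\dots,n$ is a topological order of the true graph.

**Assumption 1 (Mechanisms).** The functions $p_i(v_i\mid v_{\mathrm{pa}(i)})$ and $q_i(v_i\mid v_{\mathrm{pa}(i)})$ are strictly positive and $C^3$ on $I^{\mathrm{fa}(i)}$, and integrate to one in $v_i$.

Let $\Theta_G^{\rm soft}$ be the space of such families $\theta=(p_i,q_i)_i$, with the $C^3$ topology. We call $\theta$ *perfect* if each $q_i$ depends on $v_i$ alone, and then write $Q_i(x)=\int_0^xq_i$. The perfect families form $\Theta_G^{\rm perf}$. Put $\lambda_i=\log(q_i/p_i)$.

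For $s\in\{\pm1\}^n$, the fixed-sign stratum $\Theta_{G,s}$ of CausalSmith [2026] is an open subset of $\Theta_G^{\rm perf}$. It requires that $s_i\partial_i\lambda_i>0$ everywhere and that each $p_i$ depend on all its parents.

**Assumption 2 (Mixing).** The map $f$ is a $C^2$ diffeomorphism of the closed cube $I^n$ onto $\mathcal X$. The law $P^0$ is the image under $f$ of $\prod_ip_i\,dv$. The law $P^i$ is obtained by replacing $p_i$ with $q_i$.

**Assumption 3 (Shared selection).** For an unknown bounded Borel function $w:\mathcal X\to(0,\infty)$, the observed laws are

$$\bar P^e=\frac{w\,P^e}{Z_e},\qquad Z_e=\int w\,dP^e,\qquad e=0,\dots,n. \tag{1}$$

The continuous version of $\bar L_i=\log(d\bar P^i/d\bar P^0)$ is therefore

$$\bar L_i(f(v))=\lambda_i(v)+\log(Z_0/Z_i). \tag{2}$$

**Definition 1 (Equivalent models).** A *model* is a tuple $M=(G,\theta,f,w)$ satisfying Assumptions 1 to 3. Models $M$ and $M'$ are *equivalent* if they give the same laws (1). Their *transition map* is $h=f'^{-1}\circ f$.

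Primes always refer to the second model. Lemma 1 shows that $h$ is a diffeomorphism of the cube.

**Remark 1 (Ratio laws do not survive selection).** Take $\theta\in\Theta_{G,s}$ and $j<i$. Put $\xi_l=dP^l/dP^0-1$ and $w=1+\varepsilon\xi_i\xi_j$ with $\varepsilon>0$ small. Since $E_0[\xi_i\mid\xi_j]=0$, we have $Z_0=1$, $\bar E_0\xi_j=0$ and $\bar E_0[\xi_i\xi_j]=\varepsilon E_0[\xi_i^2\xi_j^2]>0$. The selected ratios $\bar R_l=e^{\bar L_l}$ thus satisfy

$$\bar E_j\bar R_i-\bar E_0\bar R_i=\bar E_i\bar R_j-\bar E_0\bar R_j=\mathrm{Cov}_{\bar P^0}(\bar R_i,\bar R_j)>0.$$

Each intervention changes the law of the other ratio. The ratio-discrepancy graph of CausalSmith [2026] then contains both $j\to i$ and $i\to j$.

**Definition 2 (Surrounding parents and mediators).** Let
$$\mathrm{sur}(i)=\{j\in\mathrm{pa}(i):\mathrm{ch}(i)\subseteq\mathrm{ch}(j)\}.$$
Node $i$ is *shielded* if $\mathrm{sur}(i)=\mathrm{pa}(i)$, and is an *unshielded mediator* otherwise. A *surrounding map* is a $C^2$ diffeomorphism $h$ of $I^n$ such that each $h_i$ depends only on $v_i$ and $v_{\mathrm{sur}(i)}$.

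Roots and sinks are shielded. If the skeleton has no triangles, every other node is an unshielded mediator.

## 4 Generic boundary separation

We use three conditions. They involve only $\theta$, and place no restriction on $f$ or $w$.

**Definition 3 (Vertex separation).** The family $\theta$ is *vertex separated* if $\partial_j\lambda_i(v)\ne0$ for all $v\in\{0,1\}^n$, all $i$ and all $j\in\mathrm{fa}(i)$.

For a node $k$ with parents, let $m$ be its last parent and let $A=\mathrm{pa}(k)\setminus\{m\}$. Define functions on $I^{\mathrm{pa}(k)}$ by

$$a_k=\lambda_k|_{v_k=0},\qquad b_k=\lambda_k|_{v_k=1},\qquad J_{ki}=\partial_ia_k\,\partial_mb_k-\partial_ma_k\,\partial_ib_k\quad(i\in A).$$

**Definition 4 (Face separation).** The family $\theta$ is *face separated* if (a) holds at every node $k$, and (b) and (c) hold at every node with parents.

- (a) $\partial_k\lambda_k\neq0$ on a dense set.
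- (b) $(\partial_ma_k,\partial_mb_k)\ne(0,0)$ on a dense set.
- (c) For a dense set of $v_A\in I^A$, the functions $v_m\mapsto J_{ki}(v_A,v_m)$, $i\in A$, are linearly independent.

Condition (a) holds on every fixed-sign stratum, and (c) is vacuous for a node with one parent. We call $\theta$ *separated* if it is both vertex and face separated.

**Definition 5 (Completeness).** The family $\theta$ is *complete* if the following holds at every unshielded mediator $i$. For a dense set of $z\in I^{\mathrm{sur}(i)}$, the sections $p_i(\cdot\mid z,y)$, with $y\in I^{\mathrm{pa}(i)\setminus\mathrm{sur}(i)}$, span a dense subspace of $L^2(I)$.

One explicit exponential family meets all three conditions on every graph.

**Theorem 1 (Explicit witness).** Fix $G$ and $s$. For each $k$, list its parents from last to first as $j_1,\dots,j_d$, and set
$$p_k(x\mid v_{\mathrm{pa}(k)})\propto\exp\Big(\sum_{r=1}^dv_{j_r}x^r\Big),\qquad q_k(x)\propto\exp(s_kn^2x).$$
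This family lies in $\Theta_{G,s}$ and is separated and complete.

**Theorem 2 (Generic separation).** Let $\Theta$ be $\Theta_G^{\rm soft}$, $\Theta_G^{\rm perf}$ or any stratum $\Theta_{G,s}$. The vertex-separated families form an open dense subset of $\Theta$. The separated and complete families contain a dense $G_\delta$ subset of $\Theta$.

## 5 Population decoding

The *tangent cone* of $\mathcal X$ at $x$ is the set of initial velocities of $C^1$ curves in $\mathcal X$ starting at $x$. A *vertex* of $\mathcal X$ is a point whose tangent cone contains no line. Both notions depend only on the support of $\bar P^0$.

**Algorithm 1 (Vertex decoder).**

1. Compute the continuous log-ratios $\bar L_1,\dots,\bar L_n$.
2. Choose a vertex $x$, and vectors $\zeta_1,\dots,\zeta_n$ spanning the extreme rays of its tangent cone.
3. Form the matrix $N_{ir}=d\bar L_i(x)\zeta_r$, and permute its columns so that no diagonal entry is zero.
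4. Output the edges $j\to i$ with $j\ne i$ and $N_{ij}\neq0$.

**Theorem 3 (Graph and coordinates under selection).** Let $M$ be a vertex-separated model, with soft or perfect interventions.

- **(Graph.)** The permutation in Algorithm 1 exists and is unique, and the output is $G$. Every equivalent model has $G'\supseteq G$, with equality if it is vertex separated.
- **(Coordinates.)** If $M$ is also face separated, the transition map to every equivalent model on $G$ is a surrounding map.
- **(Optimality.)** Every $C^4$ surrounding map is the transition map to some equivalent soft model on $G$.

Thus $G$ is the unique sparsest graph that explains the data. The last clause is the ambiguity of Jin and Syrgkanis [2024], restated for the cube.

On fixed-sign strata, the *range* of the log-ratio vector is already enough. There $\lambda$ is triangular with nonvanishing diagonal derivatives, so it embeds the cube. Suppose two fixed-sign families have $\lambda'(I^n)=\lambda(I^n)+c$. By Lemma 1, the mixing maps $f=\lambda$ and $f'=\lambda'-c$ give equivalent models, and Theorem 3 applies. The shape of one compact subset of $\mathbb R^n$ therefore generically encodes the whole DAG.

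## 6 Mechanisms and the selection function

In this section all interventions are perfect.

**Definition 6 (Identification).** A *rival* of $M$ is an equivalent perfect model on the same graph. The variable $V_i$ is *identified* if, for every rival, $h_i$ depends on $v_i$ alone. The mechanism $p_i$ is *identified* if every rival also satisfies $p_i'(h(v))\,|\partial_ih_i(v)|=p_i(v)$.

The last identity says that the two models assign the same conditional law to $V_i$ given its parents, before selection. For vertex-separated $M$, Theorem 3 shows that the rivals are exactly the equivalent perfect models with the fewest edges. They include all the vertex-separated ones.

**Definition 7 (Admissible tilt).** An *admissible tilt* is a family of positive $C^1$ functions $t_i(v_i,v_{\mathrm{sur}(i)})$ such that, for some constants $\gamma_i$ and all values of the parents,

$$\int_0^1t_i\,p_i\,dv_i=1,\qquad\int_0^1t_i\,q_i\,dv_i=\gamma_i. \tag{3}$$

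A tilt moves a factor from the selection function into the mechanisms. The next theorem shows that there is no other freedom.

**Theorem 4 (Equivalence class).** Let $M$ be perfect and face separated. For every rival, after reflecting some of its coordinates, there is an admissible tilt such that

$$Q_i'(h_i(v))=\frac1{\gamma_i}\int_0^{v_i}t_i(x,v_{\mathrm{sur}(i)})\,q_i(x)\,dx,\qquad (p_i'\circ h)\,\partial_ih_i=t_ip_i,\qquad w'\circ f\propto\frac{w\circ f}{\prod_it_i}\ \text{ a.e.} \tag{4}$$

Conversely, every $C^3$ admissible tilt arises in this way from a rival.

**Theorem 5 (What survives selection).** Let $M$ be perfect, separated and complete.

- **(Variables.)** $V_i$ is identified if and only if $i$ is a root or an unshielded mediator.
- **(Mechanisms.)** $p_i$ is identified if and only if $i$ is an unshielded mediator.
- **(Selection.)** $w\circ f$ is determined up to a constant and a product of factors $t_i(v_{\mathrm{fa}(i)})$ over the shielded nodes.

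The negative statements are witnessed by rivals that are themselves separated and complete, and that lie in $\Theta_{G,s}$ whenever $\theta$ does.

To see why mediators are special, use (2) to write $p_i=\kappa_i\,e^{-\bar L_i\circ f}$ with $\kappa_i=(Z_0/Z_i)q_i$. Normalization gives

$$\int_0^1\kappa_i\,e^{-\bar L_i\circ f}\,dv_i=1\quad\text{for all values of the parents.} \tag{5}$$

In the coordinates supplied by Theorem 3, the kernel of (5) is known, and the unknown $\kappa_i$ may depend on the surrounding parents. Any other parent moves the kernel while leaving $\kappa_i$ fixed. Completeness then makes the solution unique.

The remaining ambiguity can be removed by knowledge of the selection or by further experiments. Both corollaries assume the hypotheses of Theorem 5.

**Corollary 1 (Selection through mediators).** Suppose that, in $M$ and in a rival, selection depends only on the unshielded mediators. Then the two models have the same variables up to componentwise maps, the same unselected laws $P^0,\dots,P^n$, and proportional selection functions.

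**Corollary 2 (Second interventions).** For each $i$ in a set $T$, add an environment with a perfect intervention $\tilde q_i$ and the same selection. Assume $\tilde q_i/q_i$ is constant on no interval. The new targets need not be known. Then $V_i$ is identified if and only if $i$ is a root, is an unshielded mediator, or lies in $T$.

The smallest design of this kind that identifies every variable therefore has exactly
$$n+\#\{\text{shielded nodes that have parents}\}$$
interventions. This is $n+1$ for a chain and $2n-1$ for a complete DAG.

## 7 Limitations and future work

Three features of the results cannot simply be dropped.

**Proposition 1 (Three limits).**

- **(Boundary.)** Replace the cube by $\mathbb R^n$. Take smooth positive families on any two DAGs whose log-ratios are diffeomorphisms of $\mathbb R$ in their own coordinates. Additive Gaussian noise with Gaussian interventions of the same variance is an example. Then suitable mixing maps and selection functions make the two families equivalent.
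- **(Openness.)** For a dense set of $\theta\in\Theta_G^{\rm perf}$, no mechanism is identified. So mediator mechanisms are not identified on any open dense set.
- **(Sparsity.)** Let $\theta\in\Theta_{G,s}$ be vertex separated, let $i$ be a sink, and let $j\notin\mathrm{fa}(i)$. Form $G'$ by adding $j\to i$. Then some equivalent model has $\theta'\in\Theta_{G',s}$. So causal minimality of the competitor cannot replace sparsity.

The vertices are needed only to find a causal order, since Lemma 3 recovers the edges from the faces once an order is given. That lemma also holds on $\mathbb R^n$, with the same proof, for $a_k=\inf_{v_k}\lambda_k$ and $b_k=\sup_{v_k}\lambda_k$. These functions must be finite and $C^1$, and must satisfy Definition 4. We do not know when bounded ratios on $\mathbb R^n$ also reveal the order.

All results here concern population laws. They use boundary values and the ill-posed equation (5), and we prove no estimation rates. We also require selection to be positive and common to all environments. Hard truncation, which can remove parts of the faces, remains open.

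# Appendices

## A Auxiliary lemmas

**Lemma 1 (Equivalence is ratio matching).** Fix $M$ and $(G',\theta',f')$. Some $w'$ makes $M'$ equivalent to $M$ if and only if $f'(I^n)=f(I^n)$ and

$$\lambda'\circ h=\lambda+c\quad\text{for some }c\in\mathbb R^n. \tag{6}$$

In that case $w'\propto w\,dP^0/dP'^0$ almost everywhere.

*Proof.* Since $w>0$, the support of $\bar P^0$ is $f(I^n)$. Equivalent models thus have the same $\mathcal X$, and $h$ is a $C^2$ diffeomorphism of $I^n$. By (2), identity (6) holds almost everywhere, and hence everywhere by continuity. The formula for $w'$ follows from $w'P'^0\propto wP^0$.

Conversely, suppose the images agree and (6) holds. Then $dP^0/dP'^0$ is continuous and positive on the compact set $\mathcal X$. So $w'=w\,dP^0/dP'^0$ is bounded and positive, and $w'P'^0=wP^0$. Multiplying by the ratios and using (6) gives $w'P'^i\propto wP^i$. ∎

Call $B\subseteq[n]$ *closed* if $\mathrm{sur}(j)\subseteq B$ for all $j\in B$.

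**Lemma 2 (Triangular and surrounding maps).** Let $g$ be a $C^2$ diffeomorphism of $I^n$ with inverse $h$.

1. Suppose $Dg$ is lower triangular. For fixed $u_{<k}$, the map $u_k\mapsto g_k(u)$ is then a diffeomorphism of $I$. Its direction does not depend on $u_{<k}$.
2. The sets $\mathrm{sur}(i)$, $\mathrm{pa}(i)$ and $\mathrm{fa}(i)$ are closed, and so is $\mathrm{pa}(i)$ without its last element.
3. If $g$ is a surrounding map, so is $h$, and $g_B$ is a diffeomorphism of $I^B$ for every closed $B$.

*Proof.* 1. The matrix $Dh$ is also lower triangular. Since the cube is convex, $g_k$ and $h_k$ depend only on the first $k$ coordinates. Hence $x\mapsto h_k(g_{<k}(u),x)$ inverts $u_k\mapsto g_k(u)$. The continuous function $\partial_kg_k$ never vanishes, so it has constant sign.

2. Let $j\in\mathrm{pa}(i)$ and $l\in\mathrm{sur}(j)$. Then $i\in\mathrm{ch}(j)\subseteq\mathrm{ch}(l)$, so $l\in\mathrm{pa}(i)$, and $l<j$. If also $j\in\mathrm{sur}(i)$, then $\mathrm{ch}(i)\subseteq\mathrm{ch}(j)\subseteq\mathrm{ch}(l)$, so $l\in\mathrm{sur}(i)$. All four claims follow.

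3. By part 2, the matrices whose $i$th row is supported on $\{i\}\cup\mathrm{sur}(i)$ form a unital algebra. The inverse of a matrix is a polynomial in it, so $Dh$ lies in this algebra. For closed $B$, the maps $g_B$ and $h_B$ involve only coordinates in $B$ and are mutually inverse. ∎

**Lemma 3 (Face rigidity).** Let $\theta$ be face separated on $G$. Let $\theta'$ be a family on a DAG $G'$ that also has topological order $1,\dots,n$. Suppose $\lambda'=\lambda\circ g+c$ for a $C^2$ diffeomorphism $g$ of $I^n$. Then $G\subseteq G'$. If $G'=G$, then $g$ is a surrounding map.

*Proof.* **Step 1: triangularity.** Both $D\lambda$ and $D\lambda'$ are lower triangular. By Definition 4(a), $D\lambda$ is invertible on an open dense set. So $Dg=(D\lambda\circ g)^{-1}D\lambda'$ is lower triangular on a dense set, and hence everywhere.

**Step 2: the two faces.** Fix a node $k$ with parents in $G$. By Lemma 2, $g_k\equiv0$ on one of the faces $u_k=0$ and $u_k=1$, and $g_k\equiv1$ on the other. Also, $g_{\mathrm{pa}(k)}$ does not involve $u_k$. Hence $a_k\circ g+c_k$ and $b_k\circ g+c_k$ are the two face restrictions of $\lambda'_k$, and they depend only on $u_{\mathrm{pa}_{G'}(k)}$. For $j\notin\mathrm{pa}_{G'}(k)$, differentiation gives, on the whole cube,

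$$\sum_{i\in\mathrm{pa}(k)}(\partial_ia_k\circ g)\,\partial_jg_i=0,\qquad\sum_{i\in\mathrm{pa}(k)}(\partial_ib_k\circ g)\,\partial_jg_i=0. \tag{7}$$

**Step 3: eliminating the last parent.** Multiply the first equation by $\partial_mb_k\circ g$ and the second by $\partial_ma_k\circ g$, and subtract. The term $i=m$ cancels, leaving

$$\sum_{i\in A}J_{ki}\big(g_A(u),g_m(u)\big)\,\partial_jg_i(u)=0. \tag{8}$$

Now vary $u_m$ with the other coordinates fixed. Every $i\in A$ precedes $m$, so $g_A(u)$ and the coefficients $\partial_jg_i(u)$ do not move. Meanwhile $g_m(u)$ sweeps out $I$. So (8) is a linear relation, with constant coefficients, among the functions in Definition 4(c).

The coefficients must vanish whenever $g_A(u)$ lies in the dense set of (c). Such $u$ are dense because $g$ is a homeomorphism, so $\partial_jg_i\equiv0$ for $i\in A$. Then (7) and Definition 4(b) give $\partial_jg_m\equiv0$. We have shown that

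$$\partial_jg_i\equiv0\quad\text{whenever } i\in\mathrm{pa}_G(k)\text{ and }j\notin\mathrm{pa}_{G'}(k). \tag{9}$$

Since $\partial_ig_i\ne0$, this forces $\mathrm{pa}_G(k)\subseteq\mathrm{pa}_{G'}(k)$.

**Step 4: the own coordinate.** Suppose $G'=G$. Take any node $i$ and any $j\notin\mathrm{fa}(i)$. By (9), the parent coordinates $g_{\mathrm{pa}(i)}$ do not depend on $u_j$. Hence
$$0=\partial_j\lambda_i'=(\partial_i\lambda_i\circ g)\,\partial_jg_i,$$
and Definition 4(a) gives $\partial_jg_i\equiv0$. So if $g_i$ depends on $u_j$ with $j\ne i$, then $j\in\mathrm{pa}(i)$. By (9), $j$ is also a parent of every child of $i$. That is, $j\in\mathrm{sur}(i)$. ∎

**Lemma 4 (Realizing a tilt).** Let $M$ be perfect and let $t$ be a $C^3$ admissible tilt. Some rival satisfies (4) with $q_i'\equiv1$ for all $i$. It inherits vertex separation, face separation and the signs of the $\partial_k\lambda_k$. It also inherits completeness if $t_k\equiv1$ at every unshielded mediator.

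*Proof.* Put $h_i(v)=\gamma_i^{-1}\int_0^{v_i}t_iq_i$. By (3), this is an increasing diffeomorphism of $I$ in $v_i$, so $h$ is a $C^3$ surrounding map. With $g=h^{-1}$, define
$$f'=f\circ g,\qquad q_i'=1,\qquad p_i'=\gamma_i\,(p_i/q_i)\circ g.$$
The function $p_i'$ is positive and $C^3$, and by Lemma 2 it depends only on $u_{\mathrm{fa}(i)}$. It satisfies $(p_i'\circ h)\partial_ih_i=t_ip_i$, so (3) shows that it is normalized. Moreover $\lambda_i'=\lambda_i\circ g-\log\gamma_i$, and $(dP'^0/dP^0)\circ f=\prod_it_i$. Lemma 1 now gives a rival satisfying (4).

For the inherited properties, note that $g_k=u_k$ whenever $u_k\in\{0,1\}$. So $g$ fixes each vertex and $Dg$ is diagonal there, which preserves vertex separation. The chain rule gives
$$\partial_k\lambda_k'=(\partial_k\lambda_k\circ g)\,\partial_kg_k,\qquad \partial_m(a_k',b_k')=\big(\partial_m(a_k,b_k)\circ g\big)\,\partial_mg_m,$$
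$$J_{ki}'=\partial_mg_m\sum_{l\in A}(J_{kl}\circ g)\,\partial_ig_l .$$
The first two identities preserve the signs and conditions (a) and (b). By Lemma 2, $g_A$ is a diffeomorphism of $I^A$. So $(\partial_ig_l)_{i,l\in A}$ is invertible and does not involve $u_m$, and the third identity preserves (c).

Finally, if $t_k\equiv1$, then $p_k'(Q_k(x)\mid h_{\mathrm{pa}(k)}(v))=p_k(x\mid v_{\mathrm{pa}(k)})/q_k(x)$. The map $\phi\mapsto(\phi/q_k)\circ Q_k^{-1}$ is a linear homeomorphism of $L^2(I)$. By Lemma 2, $h_{\mathrm{sur}(k)}$ is a homeomorphism, and $h_{\mathrm{pa}(k)}$ maps each slice $v_{\mathrm{sur}(k)}=z$ onto the slice $u_{\mathrm{sur}(k)}=h_{\mathrm{sur}(k)}(z)$. So completeness is preserved. ∎

**Lemma 5 (Tilts at a shielded node).** Let $\theta$ be perfect and let $i$ be shielded. Let $z_0$ be a value of its parents with $p_i(\cdot\mid z_0)\neq q_i$. There is a $C^3$ admissible tilt with $t_k\equiv1$ for $k\ne i$ and $t_i(\cdot,z_0)\not\equiv1$. If $i$ has parents, we may also require $t_i(\cdot,z_1)\equiv1$ at any given $z_1\ne z_0$.

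*Proof.* Distinct densities are linearly independent. So the Gram matrix of $p_i(\cdot\mid z)$ and $q_i$ is invertible for $z$ in a neighbourhood $O$ of $z_0$, which we take to exclude $z_1$. Choose a polynomial $\psi$ outside their span at $z_0$. Let $\psi_z$ be its component orthogonal to $p_i(\cdot\mid z)$ and $q_i$ in $L^2(I)$. This is $C^3$ on $I\times O$.

Take a smooth $\chi$ supported in $O$ with $\chi(z_0)=1$; for a root, take $\chi=1$. For small $\varepsilon>0$, the function $t_i=1+\varepsilon\chi(z)\psi_z(v_i)$ is positive and satisfies (3) with $\gamma_i=1$. It may depend on all the parents because $i$ is shielded. ∎

**Lemma 6 (Gradient perturbation).** Fix $k$, distinct points $y_1,\dots,y_K\in I^{\mathrm{fa}(k)}$, and a nonzero polynomial $\Phi$ in $K$ vectors of $\mathbb R^{\mathrm{fa}(k)}$. The condition $\Phi(\nabla\lambda_k(y_1),\dots,\nabla\lambda_k(y_K))\ne0$ is open and dense in both $\Theta_G^{\rm soft}$ and $\Theta_G^{\rm perf}$.

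*Proof.* Openness follows from continuity. For density, fix $\theta$ and choose vectors $\eta_r$ such that $\Phi$ is nonzero at $(\nabla\lambda_k(y_r)+\eta_r)_r$. Take a smooth $\phi_0$ with $\phi_0(y_r)=0$ and $\nabla\phi_0(y_r)=-p_k(y_r)\eta_r$. Take a smooth $\beta$ on $I$ that has integral one and vanishes near the $k$th coordinate of every $y_r$. Then
$$\phi=\phi_0-\beta(v_k)\int_0^1\phi_0\,dv_k$$
integrates to zero in $v_k$ and agrees with $\phi_0$ near each $y_r$.

For small $\varepsilon$, replacing $p_k$ by $p_k+\varepsilon\phi$ stays in the space. It changes $\nabla\lambda_k(y_r)$ to $\nabla\lambda_k(y_r)+\varepsilon\eta_r$. The resulting value of $\Phi$ is a polynomial in $\varepsilon$ that is nonzero at $\varepsilon=1$, so it has finitely many zeros. ∎

## B Proofs of the main results

**Proof of Theorem 1.** Let $\mu_r=\int_0^1x^rp_k(x\mid v_{\mathrm{pa}(k)})\,dx\in(0,1)$. Then
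$$\partial_{j_r}\lambda_k=\mu_r-v_k^r,\qquad\partial_k\lambda_k=s_kn^2-\sum_{r=1}^dr\,v_{j_r}v_k^{r-1}.$$
The last sum lies in $[0,n^2)$. This gives membership in $\Theta_{G,s}$, vertex separation, and conditions (a) and (b).

Suppose $\phi\in L^2(I)$ satisfies $\int\phi\,p_k\,dx=0$ as one parent $v_{j_r}$ ranges over $I$ with the others fixed. Remove the normalizing constant and differentiate repeatedly at $v_{j_r}=0$. This shows that $\phi(x)\exp(\sum_{l\ne r}v_{j_l}x^l)$ is orthogonal to every polynomial in $x^r$. These polynomials are dense in $C(I)$, so $\phi=0$. This proves completeness.

For $r\ge2$ we have
$$J_{kj_r}=\mu_r(\mu_1-1)-\mu_1(\mu_r-1)=\int_0^1(x-x^r)\,p_k\,dx.$$
By the preceding paragraph, a linear relation among these functions of $v_{j_1}$ gives the same relation among the polynomials $x-x^r$. These are linearly independent, so (c) holds. ∎

**Proof of Theorem 2.** Each of $\Theta_G^{\rm soft}$ and $\Theta_G^{\rm perf}$ is an open subset of a closed affine subspace of a Banach space, and so is a Baire space. Since the strata are open in $\Theta_G^{\rm perf}$, it suffices to treat these two spaces.

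Vertex separation is a finite intersection of conditions covered by Lemma 6. For (a) and (b), apply that lemma to $\partial_k\lambda_k$ and $\partial_ma_k$ at each rational point.

For (c), fix a rational $z\in I^A$ and distinct numbers $x_r\in I$, $r\in A$. The determinant $\det(J_{ki}(z,x_r))_{i,r\in A}$ is a polynomial in the gradients of $\lambda_k$ at the points $(z,x_r,0)$ and $(z,x_r,1)$. It equals one when these gradients are the unit vectors $e_r$ and $e_m$, respectively. By Lemma 6 it is nonzero on an open dense set, and there the functions in (c) are independent at $z$.

For completeness, let $\psi_r(x)=x^r-1/(r+1)$. Fix an unshielded mediator $i$, a rational $z\in I^{\mathrm{sur}(i)}$ and integers $r,\ell\ge1$. Consider the set of $\theta$ for which some finite combination of the sections $p_i(\cdot\mid z,y)$ is at $L^2$ distance less than $1/\ell$ from $\psi_r$. This set is open.

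To see that it is dense, first approximate $p_i$ in $C^3$ by a polynomial, and subtract $\int p_i\,dv_i-1$ to normalize it. Its sections now lie in a finite-dimensional space. So there are distinct $y_0,\dots,y_K$ and coefficients with $\alpha_0=1$ such that $\sum_l\alpha_lp_i(\cdot\mid z,y_l)=0$. Take a smooth $\chi$ with $\chi(y_0)=1$ and $\chi(y_l)=0$ for $l\geq1$. Adding $\varepsilon\psi_r(v_i)\chi(y)$ to $p_i$ preserves normalization and turns this combination into $\varepsilon\psi_r$. This proves density.

The intersection of all these countably many open dense sets is a dense $G_\delta$. On it, a function orthogonal to all sections at a rational $z$ is orthogonal to every $\psi_r$, and is therefore constant. The constant is zero because the sections integrate to one. ∎

**Proof of Theorem 3.** *Graph.* The tangent cone of the cube at $v$ is
$$\{\xi:\ \xi_j\ge0\text{ if }v_j=0,\quad \xi_j\le0\text{ if }v_j=1\}.$$
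The linear map $Df(v)$ carries it bijectively onto the tangent cone of $\mathcal X$ at $f(v)$. So the vertices of $\mathcal X$ are the points $f(v)$ with $v\in\{0,1\}^n$, and their extreme rays are the images of the coordinate rays. By (2), $N$ is obtained from $D\lambda(v)$ by permuting the columns and multiplying them by nonzero scalars. For any equivalent model, the same holds with $D\lambda'(v')$, where $v'=f'^{-1}(x)$ is a vertex.

We use the following observation. Suppose the $i$th row of a matrix $B$ is supported on the family of $i$ in some DAG. If a permutation $\sigma$ has $B_{i\sigma(i)}\ne0$ for all $i$, then $\sigma$ is the identity, since a nontrivial cycle of $\sigma$ would give a directed cycle.

By vertex separation, $D\lambda(v)$ has nonzero diagonal, so the permutation in step 3 exists. The observation shows that it is unique, and that the permuted $N$ has the zero pattern of $D\lambda(v)$. This pattern is $G$. Applied to $D\lambda'(v')$, the observation shows that the permuted $N$ also has the zero pattern of $D\lambda'(v')$. Hence $G\subseteq G'$, with equality if $\theta'$ is vertex separated.

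*Coordinates.* By Lemma 1, $g=h^{-1}$ satisfies the hypothesis of Lemma 3. So $g$ is a surrounding map, and by Lemma 2 so is $h$.

*Optimality.* Given $h$, put $f'=f\circ h^{-1}$ and
$$p_i'=\frac{p_i}{|\partial_ih_i|}\circ h^{-1},\qquad q_i'=\frac{q_i}{|\partial_ih_i|}\circ h^{-1}.$$
These functions are positive and $C^3$. By Lemma 2 they depend only on $u_{\mathrm{fa}(i)}$, and a change of variables shows that they are normalized. Since $\lambda'\circ h=\lambda$, Lemma 1 applies. ∎

**Proof of Theorem 4.** By Lemmas 1 to 3, $h$ is a surrounding map. Reflect coordinates of the rival so that every $\partial_ih_i>0$, and write the constants in (6) as $c_i=-\log\gamma_i$. Then (6) says that the following two expressions agree, and we take them as the definition of $t_i$:
$$t_i=\frac{(p_i'\circ h)\,\partial_ih_i}{p_i}=\gamma_i\,\frac{(q_i'\circ h_i)\,\partial_ih_i}{q_i}.$$
The second expression is positive and $C^1$, and it depends only on $v_i$ and $v_{\mathrm{sur}(i)}$. This is where we use that both models are perfect.

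As $v_i$ varies with the parents fixed, $h_{\mathrm{pa}(i)}$ stays fixed and $h_i$ sweeps out $I$. Substituting $u_i=h_i$ therefore gives both identities in (3) and the first identity in (4). The second identity in (4) is the definition of $t_i$. Since $\det Dh=\prod_i\partial_ih_i$, we have $(dP'^0/dP^0)\circ f=\prod_it_i$, and Lemma 1 gives the third. The converse is Lemma 4. ∎

**Proof of Theorem 5.** Take a rival and its tilt from Theorem 4. If $i$ is a root, then $\mathrm{sur}(i)$ is empty and $h_i$ depends on $v_i$ alone.

Let $i$ be an unshielded mediator. By (3),
$$\int_0^1\big(t_i(x,z)-1\big)\,p_i(x\mid z,y)\,dx=0\qquad\text{for all }z,y.$$
Completeness gives $t_i(\cdot,z)\equiv1$ for a dense set of $z$. By continuity $t_i\equiv1$, and so $\gamma_i=1$. Now (4) reads $Q_i'(h_i(v))=Q_i(v_i)$ and $(p_i'\circ h)\partial_ih_i=p_i$. Both $V_i$ and $p_i$ are identified. Only shielded nodes contribute to the product in (4), which proves the claim about $w$.

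Let $i$ be shielded. By Definition 4(a), some $z_0$ has $p_i(\cdot\mid z_0)\ne q_i$. Take the tilt of Lemma 5 and the rival of Lemma 4. Since $t_i\not\equiv1$, the mechanism $p_i$ is not identified. If $i$ has parents, then $\partial_ih_i=t_iq_i$ differs between $z_0$ and $z_1$, so $V_i$ is not identified either.

By Lemma 4, this rival is separated and complete and has the same own-derivative signs. Vertex separation makes each $p_k'$ depend on all its parents, so the rival stays in $\Theta_{G,s}$ if $\theta$ lies there. ∎

**Proof of Corollary 1.** Each mediator coordinate of $h$ depends only on its own variable. By (4), the product $\prod_it_i$ then depends only on the mediators, almost everywhere and hence everywhere by continuity.

Suppose some $t_i\not\equiv1$, and take the last such $i$. It is shielded. No earlier factor involves $v_i$, so $t_i$ does not depend on $v_i$. Then (3) gives $t_i\equiv1$, a contradiction. So every $t_i$ and $\gamma_i$ equals one, and (4) and (6) give the claim. ∎

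**Proof of Corollary 2.** Roots and unshielded mediators are covered by Theorem 5. Let $i\in T$ have parents. The new log-ratio $\log(\tilde q_i/p_i)$ is nonconstant, because $p_i$ depends on its parents.

A log-ratio that does not depend on its target coordinate is zero, by normalization. So the target of a nonconstant log-ratio is the last coordinate on which it depends. The maps $h$ and $g=h^{-1}$ are lower triangular and preserve this last coordinate. The rival therefore assigns the new environment the same target $i$.

Subtracting the two log-ratios with target $i$ shows that $\log(\tilde q_i/q_i)\circ g_i$ depends on $u_i$ alone. The derivative of $\log(\tilde q_i/q_i)$ is nonzero on a dense set. Hence $\partial_jg_i\equiv0$ for $j\neq i$, and $V_i$ is identified.

Now let $i\notin T$ be shielded and have parents. The rival built in the proof of Theorem 5 has $h_k=Q_k(v_k)$ for every $k\ne i$. The perfect interventions $\tilde q_k'=(\tilde q_k/q_k)\circ Q_k^{-1}$, $k\in T$, reproduce the new ratios, and hence the new selected laws. So $V_i$ is not identified. ∎

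**Proof of Proposition 1.** *Boundary.* Each of $\lambda$ and $\lambda'$ is triangular in a topological order of its own graph, so both are diffeomorphisms of $\mathbb R^n$. Take $f=\lambda$ and $f'=\lambda'$. In both models the $i$th unselected ratio is then $e^{x_i}$. Set $w=\min(1,dP'^0/dP^0)$ and $w'=\min(1,dP^0/dP'^0)$. Then $wP^0=w'P'^0$, and multiplying by $e^{x_i}$ gives $wP^i=w'P'^i$.

*Openness.* As in the proof of Theorem 2, the families in which every $p_i$ is a polynomial are dense. For such a family, choose a nonzero polynomial $\phi_i(v_i)$ orthogonal to the finite-dimensional span of the sections of $p_i$. For small $\varepsilon$, the tilt $t_i=1+\varepsilon\phi_i$ is admissible. Lemma 4 gives a rival that changes every mechanism.

*Sparsity.* Regard $\theta$ as a family on $G'$, where $i$ is still a sink. Apply Lemmas 5 and 4 on $G'$, with $z_0$ and $z_1$ differing only in coordinate $j$. Then $g_i$ depends on $u_j$, while $g_k=Q_k^{-1}(u_k)$ for $k\ne i$. The function $\lambda_i$ is strictly monotone in $v_i$ and does not involve $v_j$. So $p_i'=e^{-\lambda_i\circ g}$ depends on $u_j$.

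Every edge of $G$ also remains active. Otherwise we could delete it and obtain an equivalent model that contradicts Theorem 3. The signs are inherited, so $\theta'\in\Theta_{G',s}$. ∎
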